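\documentclass[letterpaper,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amsfonts,amssymb,amsthm,bm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\bz}{\bm{z}}
\newcommand{\bu}{\bm{u}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cZ}{\mathcal{Z}}

\begin{document}
\title{Everywhere Learning without Bounded Multipliers:\\ Sharp Rates and a Learnability Criterion}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Everywhere learning minimizes an expected loss subject to a constraint that must hold almost surely. Boero, Hounie, Chamon and Ribeiro showed that, if the optimal multiplier is bounded by $\gamma$, sampling $N$ constraints changes the dual value by at most $\gamma$ times a uniform convergence rate. For a constraint class of pseudo-dimension $V$, this is of order $\gamma\sqrt{V/N}$. We show that the true worst-case order is $M(\gamma V/(MN))^{1/2+1/(2V)}$, where $M\le\gamma$ is the mass of the multiplier. The upper and lower bounds match up to a universal constant for all $V\ge2$. The rate follows from a general theorem in which multipliers may be unbounded and the dual optimum need not be attained. For bounded multipliers, this theorem is tight up to logarithms for every constraint class. We also prove that, under strict feasibility, the empirical dual learns a family of problems if and only if the cost of clipping the multipliers vanishes uniformly over the family.
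\end{abstract}

\section{Introduction}
We study how many sampled constraints are needed to solve an \emph{everywhere learning} problem, in which a predictor must meet a requirement at almost every data point. Boero, Hounie, Chamon and Ribeiro~\cite{source} approach this question through the dual problem, whose variable is a function $\lambda$ that weights the constraint at each point. Their main result~\cite[Theorem~1]{source} assumes that optimal multipliers exist and that $\|\lambda^\star\|_\infty\le\gamma$. It bounds the distance between the statistical and empirical dual values by
\begin{equation}\label{eq:old}
|D^\star-\hat D^\star|\le 2\zeta_0+\gamma\,\zeta ,
\end{equation}
where $\zeta_0$ and $\zeta$ are the uniform convergence rates of the objective and the constraint.

The proof of~\eqref{eq:old} evaluates $\lambda^\star$ on the sample. This is an importance sampling estimate, and it converges at the Monte Carlo rate. The empirical dual, however, optimizes its weights. We account for this by viewing it as a problem over mixtures of predictors that satisfy \emph{all} sampled constraints, and by bounding how often such a mixture can violate a new constraint by a given amount. The result holds for every integrable multiplier, whether or not it is optimal (Theorem~\ref{thm:main}). Under the hypotheses of~\cite{source}, it already replaces the factor $\gamma$ in~\eqref{eq:old} by a constant times $\sqrt{M\gamma}$, where $M=\|\lambda^\star\|_1\le\gamma$ (Corollary~\ref{cor:rad}).

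The dependence on the number $N$ of sampled constraints improves as well. If the constraint losses are bounded by $B$ and have pseudo-dimension $V\ge2$, the worst-case error due to sampling the constraints is of order
\begin{equation}\label{eq:new}
BM\Big(\frac{\gamma V}{MN}\Big)^{\frac12+\frac1{2V}},
\end{equation}
with universal constants in both directions (Theorem~\ref{thm:sharp}). Accuracy $\epsilon$ thus takes of order $V(\gamma/M)(BM/\epsilon)^{2V/(V+1)}$ constraints, whereas~\eqref{eq:old} asks for $V(\gamma B/\epsilon)^2$. For an arbitrary class, we prove lower bounds that match up to logarithms, both for the empirical dual and for any estimator with the same guarantees (Theorem~\ref{thm:lower}).

We then identify the condition that replaces boundedness. Under strict feasibility, the empirical dual learns a family of problems exactly when the loss in dual value caused by clipping the multipliers at level $\gamma$ tends to zero uniformly (Theorem~\ref{thm:iff}). Finally, we record a corresponding improvement of the primal guarantees of~\cite{source} (Proposition~\ref{prop:primal}).

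\subsection{Related Work}

\noindent\textbf{Constrained Learning}.
Probably approximately correct constrained (PACC) learning originates in~\cite{chamon}. Two-sided guarantees for pointwise constraints, and the link between clipping and $L_1$ penalties, are developed in~\cite{source}. The follow-up~\cite{followup} restricts multipliers to a parametric family bounded by $\gamma$. It obtains the error $B\nu+\zeta_0+\gamma\zeta$, where $\nu$ is the $L_1$ distance from $\lambda^\star$ to the family. This allows an unbounded $\lambda^\star$ but retains the term $\gamma\zeta$. The universal guarantees of~\cite{rahimi} concern finitely many constraints in expectation.

\noindent\textbf{Constraint Sampling}.
The scenario approach bounds the violation probability of sampled convex programs~\cite{campi}. Turning such bounds into bounds on the objective is an established idea~\cite{farias,esfahani}, and we follow it. For the dual of a nonconvex problem it must be applied scale by scale, because mixtures typically have infinite VC dimension.

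\noindent\textbf{Random Convex Hulls}.
For a constant multiplier, our problem is essentially that of approximating a mean by a positive reweighting of an i.i.d.\ sample. Such reweighting is known to beat the Monte Carlo rate~\cite{hayakawa}; see also~\cite{neumayer}. The closest result is that of Bullins, Guzm\'an, Mart\'inez-Rubio and Molina~\cite[Section~5.1]{bullins}, who bound the distance from a mean to the convex hull of a sample, from above and below, through a fat-shattering dimension. The principle that a shattering dimension governs reweighting therefore precedes this paper. To our knowledge, the bound for general multipliers, the exact rate~\eqref{eq:new}, the lower bound for general estimators and the learnability criterion are new.

\noindent\textbf{Shattering and Discrepancy}.
We use the disambiguation of partial concept classes due to Alon, Hanneke, Holzman and Moran~\cite{ahhm}. See~\cite{aiyer,ahmw} for recent work on scale-sensitive uniform convergence. The exponent in~\eqref{eq:new} is familiar from discrepancy theory, and our upper bound adapts the chaining of Matou\v{s}ek~\cite{matousek}. Our lower bound for general estimators uses Poisson moment matching as in Wu and Yang~\cite{wuyang}.

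\section{Almost Everywhere Learning}
Let $\cH$ be a hypothesis class and let $\cD_0,\cD$ be distributions on a data space $\cZ$. The objective and constraint losses are $\ell_0:\cH\times\cZ\to[0,B_0]$ and $\ell:\cH\times\cZ\to[-B,B]$. We take $\cH$ and $\cZ$ to be standard Borel and the losses to be jointly measurable, so that the events below are universally measurable. No convexity or continuity is assumed. With $F(f)=\E_{\cD_0}[\ell_0(f,\bz)]$, the everywhere learning problem is
\begin{equation}\label{P}\tag{P}
P^\star=\inf\big\{F(f):\ f\in\cH,\ \ell(f,\bz)\le0\ \ \cD\text{-a.e.}\big\},
\end{equation}
and its dual is
\begin{equation}\label{D}\tag{D}
D^\star=\sup_{\lambda\in L^1_+(\cD)}g(\lambda),\qquad
g(\lambda)=\inf_{f\in\cH}\big\{F(f)+\E_{\cD}[\lambda(\bz)\ell(f,\bz)]\big\}.
\end{equation}
Let $\hat F$ be the average of $\ell_0$ over $N_0$ i.i.d.\ samples from $\cD_0$, and let $S=(\bz_1,\dots,\bz_N)$ be an independent i.i.d.\ sample from $\cD$. The empirical dual problem is
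\begin{equation}\label{Dhat}\tag{$\hat{\textup{D}}$}
\hat D^\star=\sup_{\lambda\in\reals^N_+}\hat g(\lambda),\qquad
\hat g(\lambda)=\inf_{f\in\cH}\Big\{\hat F(f)+\frac1N\sum_{i=1}^N\lambda_i\ell(f,\bz_i)\Big\}.
\end{equation}
Our only standing assumption is the following.

\begin{assumption}\label{ass:uc}
The value $D^\star$ is finite. For every $\cD_0$ and $\delta\in(0,1)$, with probability at least $1-\delta$, we have $\sup_f|F(f)-\hat F(f)|\le\zeta_0$, where $\zeta_0=\zeta_0(N_0,\delta)\to0$ as $N_0\to\infty$.
\end{assumption}

By weak duality, $D^\star$ is finite whenever~\eqref{P} is feasible. To compare with~\eqref{eq:old}, we recall that the constraint rate in~\cite{source} is
\[
\zeta(N,\delta)=2\cR_N+B\sqrt{\frac{\log(2/\delta)}{2N}},\qquad
\cR_N=\sup_{\cD}\E\sup_{f\in\cH}\frac1N\sum_{i=1}^N\sigma_i\ell(f,\bz_i),
\]
where the $\sigma_i$ are independent random signs. Throughout, $C$ and $c$ are positive universal constants that may change from line to line, and $k_\delta=\lceil\log(2/\delta)\rceil$.

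\section{Dual learning}

\subsection{Mixtures and the violation dimension}
A \emph{mixture} $\mu$ is a finitely supported probability measure on $\cH$. We write $F(\mu)$, $\hat F(\mu)$ and $h_\mu(\bz)$ for the $\mu$-averages of $F(f)$, $\hat F(f)$ and $\ell(f,\bz)$. The clipped dual value and the \emph{clipping gap} are
\[
D^\star_\gamma=\sup_{0\le\lambda\le\gamma}g(\lambda),\qquad \Delta(\gamma)=D^\star-D^\star_\gamma .
\]

\begin{lemma}[Mixture representation]\label{lem:mix}
The supremum defining $D^\star_\gamma$ is attained, and
\begin{equation}\label{eq:mix}
D^\star_\gamma=\inf_\mu\big\{F(\mu)+\gamma\,\E_\cD[(h_\mu)_+]\big\},\qquad D^\star=\sup_{\gamma>0}D^\star_\gamma .
\end{equation}
The same identities hold for the empirical problem.
\end{lemma}
\begin{proof}
The infimum defining $g$ is unchanged if taken over mixtures. The map $(\mu,\lambda)\mapsto F(\mu)+\E_\cD[\lambda h_\mu]$ is affine and continuous in each variable, for the total variation and weak-$*$ topologies. The set $\{0\le\lambda\le\gamma\}$ is convex and weak-$*$ compact. Hence the supremum is attained, and the minimax theorem~\cite{sion} gives the first identity. The second follows from
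\begin{equation}\label{eq:trunc}
g(\min\{\lambda,\gamma\})\ge g(\lambda)-B\,\E_\cD[(\lambda-\gamma)_+].
\end{equation}
For the empirical problem, use the uniform measure on the sample indices.
\end{proof}

Thus~\eqref{Dhat} optimizes over mixtures that satisfy the sampled constraints up to an arbitrarily small tolerance. We measure the freedom that this leaves at other points as follows.

\begin{definition}[Violation dimension]
For a finite set $T\subseteq\cZ$, let $\cK_T\subseteq\reals^T$ be the closed convex hull of the vectors $(\ell(f,\bz))_{\bz\in T}$, $f\in\cH$. For $t>0$, define
\[
d(t)=\sup\big\{|T|:\ [0,t]^T\subseteq\cK_T\big\}\in\{0,1,\dots,\infty\}.
\]
\end{definition}

The function $d$ is nonincreasing. It is a fixed-level version of the fat-shattering dimension~\cite{abch} of the convex hull of the constraint losses.

\subsection{Dual learnability for arbitrary multipliers}
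Let $\psi(x)=\min\{1,\,x\log^2(e^2+1/x)\}$, with $\psi(0)=0$ and $\psi(\infty)=1$. The function $\psi$ is nondecreasing and $\psi(x)/x$ is nonincreasing. Hence $M\psi(x/M)$ is nondecreasing in $M$. Moreover,
\begin{equation}\label{eq:psi}
\min\{1,x\}\le\psi(x)\le Cx^{a}\quad(0<a\le\tfrac34),\qquad
\int_0^\infty\psi\big((t_0/t)^\alpha\big)\,dt\le Ct_0\quad(\alpha\ge\tfrac43).
\end{equation}
For a nonzero multiplier $\lambda$, define
\[
\omega_\lambda(u)=\inf_{\gamma>0}\Big\{\E_\cD[(\lambda-\gamma)_+]+\|\lambda\|_1\,\psi\Big(\frac{\gamma u}{\|\lambda\|_1}\Big)\Big\},
\]
and set $\omega_0=0$. Apart from the logarithm, $\omega_\lambda(u)$ is the largest mass that $\lambda$ can place on a fraction $u$ of the data. For every integrable $\lambda$, we have $\omega_\lambda(u)\le\omega_\lambda(\infty)=\|\lambda\|_1$, and $\omega_\lambda(u)\to0$ as $u\to0$.

\begin{theorem}[Dual learnability]\label{thm:main}
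Let Assumption~\ref{ass:uc} hold and fix any $\lambda\in L^1_+(\cD)$. With probability at least $1-2\delta$,
\begin{equation}\label{eq:main}
-\zeta_0\le D^\star-\hat D^\star\le\zeta_0+\big[D^\star-g(\lambda)\big]
+C\int_0^B\omega_\lambda\Big(\frac{\max\{d(t),k_\delta\}}{N}\Big)dt .
\end{equation}
If $\|\lambda\|_\infty\le\gamma$ and $\|\lambda\|_1\le M$, the integral is at most $M\,r(MN/\gamma,\delta)$, where
\[
r(n,\delta)=\int_0^B\psi\Big(\frac{\max\{d(t),k_\delta\}}{n}\Big)dt .
\]
\end{theorem}

\begin{proof}
The proof rests on two lemmas about the quantity
\[
v(t)=\lim_{\eta\downarrow0}\ \sup\Big\{\E_\cD\big[\lambda\,\I\{h_\mu\ge t\}\big]:\ \max_{i\le N}h_\mu(\bz_i)\le\eta\Big\},
\]
where $\sup\emptyset=0$. The function $v$ is nonincreasing and bounded by $\|\lambda\|_1$.

\begin{lemma}[Violations control the dual error]\label{lem:red}
Almost surely on the event $\sup_f|F(f)-\hat F(f)|\le\zeta_0$,
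\[
g(\lambda)-\zeta_0-\int_0^Bv(t)\,dt\le\hat D^\star\le D^\star+\zeta_0 .
\]
\end{lemma}

\begin{lemma}[Violations at one scale]\label{lem:scale}
If $k\ge1$ is an integer and $d(t)\le k$, then $\Pr[v(t)>C\omega_\lambda(k/N)]\le e^{-k}$.
\end{lemma}

They are proved in Appendices~\ref{apx:red} and~\ref{apx:scale}. For fixed $k$, the events in Lemma~\ref{lem:scale} are nested in $t$. Their union over all $t$ with $d(t)\le k$ therefore has probability at most $e^{-k}$. Since $\sum_{k\ge k_\delta}e^{-k}\le\delta$, with probability at least $1-\delta$ we have
\[
v(t)\le C\omega_\lambda\big(\max\{d(t),k_\delta\}/N\big)
\]
for all $t$ with $d(t)<\infty$. The inequality is trivial when $d(t)=\infty$. Lemma~\ref{lem:red} now gives~\eqref{eq:main}. The last claim follows from $\omega_\lambda(u)\le M\psi(\gamma u/M)$.
\end{proof}

We compare Theorem~\ref{thm:main} with~\eqref{eq:old} under the hypothesis of~\cite{source}, keeping track of the mass of the multiplier. One may always take $M=\gamma$.

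\begin{assumption}\label{ass:bd}
Problem~\eqref{D} has a solution with $\|\lambda^\star\|_\infty\le\gamma$ and $\|\lambda^\star\|_1\le M$, where $0<M\le\gamma$.
\end{assumption}

\begin{corollary}\label{cor:rad}
Let Assumption~\ref{ass:uc} hold.
\begin{enumerate}
\item If $\cR_N\to0$, then $d(t)<\infty$ for all $t>0$, $r(n,\delta)\to0$ as $n\to\infty$, and $\hat D^\star\to D^\star$ in probability as $N_0,N\to\infty$.
\item Under Assumption~\ref{ass:bd}, with probability at least $1-2\delta$,
\begin{equation}\label{eq:bd}
|D^\star-\hat D^\star|\le\zeta_0+CM\,r(MN/\gamma,\delta)\le\zeta_0+C\sqrt{M\gamma}\;\zeta(N,\delta).
\end{equation}
\end{enumerate}
\end{corollary}
\begin{proof}
See Appendix~\ref{apx:rad}.
\end{proof}

The two norms of the multiplier play different roles. The mass $M$ sets the scale of the error. The height $\gamma$ only reduces the sample size from $N$ to the \emph{effective sample size} $n=MN/\gamma$. Under strict feasibility, $M$ is bounded independently of the distributions (Subsection~\ref{sec:iff}), whereas $\gamma$ can be arbitrarily large.

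\subsection{Lower bounds for every constraint class}
Our lower bounds use objective losses that do not depend on $\bz$. Then $\zeta_0=0$, and all the error comes from sampling the constraints.

\begin{theorem}[Lower bounds]\label{thm:lower}
Fix $\cH$, $\ell$, $N$ and $0<M\le\gamma$. Let $t>0$ and an integer $k\ge1$ satisfy $d(t)\ge k+1$.
\begin{enumerate}
\item There are an objective with values in $[0,2MB]$ and a distribution $\cD$ satisfying Assumption~\ref{ass:bd} such that, with probability at least $1/2$,
\[
D^\star-\hat D^\star\ge\frac t2\min\Big\{M,\frac{\gamma k}{4N}\Big\}.
\]
\item There is an objective with values in $[0,2MB]$ for which the following holds. Suppose that an estimator $\tilde D$ satisfies $\Pr[\tilde D\le D^\star+\epsilon]\ge0.9$ for every $\cD$, and $\Pr[\tilde D\ge D^\star-\epsilon]\ge0.9$ for every $\cD$ satisfying Assumption~\ref{ass:bd}. Then
\[
\epsilon\ge c\,t\min\Big\{M,\frac{\gamma k}{N\log(ek)}\Big\}.
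\]
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix~\ref{apx:lower}.
\end{proof}

The two requirements in the second part are those that Theorem~\ref{thm:main} guarantees for $\hat D^\star$. To compare the bounds, let $n=MN/\gamma$ and $\rho=\sup\{t\min\{1,d(t)/n\}:d(t)\ge2\}$. By the first part, the worst-case error is at least $cM\rho$. On the other hand, $\psi(d(t)/n)\le\psi(\rho/t)$ whenever $d(t)\ge2$, so
\[
r(n,\delta)\le C\rho\log^3(eB/\rho)+B\psi(k_\delta/n).
\]
Hence the first bound in~\eqref{eq:bd} is tight for every class, up to logarithms and the confidence term.

\subsection{The sharp rate for finite pseudo-dimension}
The pseudo-dimension of the constraint class is the largest number of points $\bu_i$, with thresholds $b_i$, on which the indicators $\I\{\ell(f,\bu_i)>b_i\}$ realize all binary patterns. In this subsection,
\[
V\ge2,\qquad a=\frac12+\frac1{2V}.
\]

\begin{theorem}[Sharp rate]\label{thm:sharp}
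Let Assumptions~\ref{ass:uc} and~\ref{ass:bd} hold, and let the constraint class have pseudo-dimension at most $V$. With probability at least $1-2\delta$,
\begin{equation}\label{eq:sharp}
|D^\star-\hat D^\star|\le\zeta_0+CBM\Big(\frac{\gamma(V+k_\delta)}{MN}\Big)^{a}.
\end{equation}
Conversely, there is a class of pseudo-dimension at most $V$ with the following property. For all $0<M\le\gamma$ and $N\ge\gamma V/M$, some problem over this class satisfies both assumptions with $\zeta_0=0$ and, with probability at least $1/2$,
\begin{equation}\label{eq:sharplow}
D^\star-\hat D^\star\ge cBM\Big(\frac{\gamma V}{MN}\Big)^{a}.
\end{equation}
\end{theorem}

\begin{proof}
Two lemmas, proved in Appendices~\ref{apx:dup} and~\ref{apx:dlow}, determine how large the violation dimension can be.

\begin{lemma}\label{lem:dup}
Every class of pseudo-dimension at most $V$ has $d(t)\le(CB\sqrt V/t)^{1/a}$ for all $t>0$.
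\end{lemma}

\begin{lemma}\label{lem:dlow}
Some class of pseudo-dimension at most $V$ has $d(cB\sqrt V\,j^{-a})\ge j$ for all integers $j\ge V$.
\end{lemma}

Let $n=MN/\gamma$. Lemma~\ref{lem:dup} gives $d(t)/n\le(t_0/t)^{1/a}$ with $t_0=CB\sqrt V\,n^{-a}$. Since $1/2<a\le3/4$, \eqref{eq:psi} yields
\[
r(n,\delta)\le Ct_0+CB(k_\delta/n)^a\le CB\big((V+k_\delta)/n\big)^a .
\]
Substituting in~\eqref{eq:bd} proves~\eqref{eq:sharp}. For the converse, take $j=\lceil4n\rceil+1\le5n$ in Lemma~\ref{lem:dlow} and $k=j-1$ in Theorem~\ref{thm:lower}. The error is at least $cBM\sqrt V\,n^{-a}$, and $V^a\le2\sqrt V$.
\end{proof}

The same exponent holds for unbounded multipliers with enough moments.

\begin{corollary}\label{cor:lp}
Let Assumption~\ref{ass:uc} hold, let the pseudo-dimension be at most $V$, and let~\eqref{D} have a solution with $\|\lambda^\star\|_p\le\Gamma$, where $1<p<\infty$. For $N\ge2$, with probability at least $1-2\delta$,
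\[
|D^\star-\hat D^\star|\le\zeta_0+C_{p,V,\delta}\,B\Gamma\cdot
\begin{cases}N^{-a},&p>2V/(V-1),\\ N^{-(1-1/p)}\log^3N,&p\le2V/(V-1).\end{cases}
\]
Neither power of $N$ can be improved.
\end{corollary}
\begin{proof}
Let $b=1-1/p$, so that the first case is $b>a$. We have $\E[(\lambda^\star-\gamma)_+]\le\Gamma^p\gamma^{1-p}$. Choosing $\gamma=\Gamma u^{-1/p}$ gives $\omega_{\lambda^\star}(u)\le2\Gamma\psi(u^b)$ for $u\le1$, and this bound is trivial for $u>1$. With $t_0=CB\sqrt V\,N^{-a}$, the integral in~\eqref{eq:main} is therefore at most
\[
2\Gamma\int_0^B\psi\big((t_0/t)^{b/a}\big)dt+2\Gamma B\,\psi\big((k_\delta/N)^b\big).
\]
The remaining integral is $O(t_0)$ if $b>a$, and $O(B(t_0/B)^{b/a}\log^3N)$ otherwise. The last term is $O(\Gamma BN^{-b}\log^2N)$. This proves the upper bound.

The lower bound of order $N^{-a}$ is~\eqref{eq:sharplow} with $M=\gamma=\Gamma$. For the order $N^{-b}$, apply Theorem~\ref{thm:lower} to the same class with $k=1$, $\gamma=\Gamma(4N)^{1/p}$ and $M=\gamma/(4N)$. Then $\|\lambda^\star\|_p^p\le M\gamma^{p-1}=\Gamma^p$.
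\end{proof}

\subsection{Necessary and sufficient condition for dual learnability}\label{sec:iff}
By Corollary~\ref{cor:rad}, each individual problem is learned in the limit. It remains to decide when one sample size serves a whole family of problems. We use the strict feasibility condition that also appears in~\cite{source}.

\begin{assumption}[Strict feasibility]\label{ass:slater}
There are $f^\circ\in\cH$ and $\xi>0$ with $\ell(f^\circ,\bz)\le-\xi$ for all $\bz\in\cZ$. We write $\kappa=B_0/\xi$.
\end{assumption}

\begin{theorem}[Learnability criterion]\label{thm:iff}
Let Assumptions~\ref{ass:uc} and~\ref{ass:slater} hold.
\begin{enumerate}
\item For each $n>0$, with probability at least $1-2\delta$, $\ |D^\star-\hat D^\star|\le\zeta_0+\Delta(\kappa N/n)+C\kappa\,r(n,\delta)$.
\item $\E[D^\star-\hat D^\star]\ge\Delta(\kappa N)$.
\item There is a distribution $\cD'$ within total variation distance $1/(2N)$ of $\cD$ such that every estimator of the dual value errs by at least $\Delta(2\kappa N)/3$, with probability at least $1/4$, under $\cD$ or under $\cD'$.
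\end{enumerate}
Consequently, if $\cR_N\to0$, then $\hat D^\star\to D^\star$ in probability uniformly over a family $\mathfrak P$ of pairs $(\cD_0,\cD)$ if and only if
\begin{equation}\label{eq:iff}
\lim_{\gamma\to\infty}\ \sup_{\mathfrak P}\Delta(\gamma)=0 .
\end{equation}
\end{theorem}
\begin{proof}
See Appendix~\ref{apx:iff}.
\end{proof}

Assumption~\ref{ass:bd} is the case in which $\Delta$ vanishes at a finite level. By~\eqref{eq:trunc}, uniform integrability of the optimal multipliers already implies~\eqref{eq:iff}. The criterion also covers problems whose optimal dual measure is singular.

\begin{example}
Consider~\cite[Example~1]{source} with $\theta\in[-1,1]$. The objective is $(\theta-1)^2$ and the constraint is $\theta\le x$. Let $x\in[0,1]$ have a continuous distribution function $G$ and essential infimum $0$, so that $P^\star=1$. For $\gamma\ge2$, the multiplier $\lambda=\gamma\,\I\{x\le G^{-1}(2/\gamma)\}$ has mass $2$ and satisfies $g(\lambda)\ge1-2G^{-1}(2/\gamma)$. Thus $\Delta(\gamma)\le2G^{-1}(2/\gamma)$. Every family on which $G^{-1}(u)\to0$ uniformly as $u\to0$ is therefore learnable, although the optimal dual measure is a point mass.
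\end{example}

\section{Primal Near Learnability}
The empirical primal rule returns a minimizer $\bar f$ of $\hat F$ subject to $\ell(f,\bz_i)\le0$ for all $i$. Theorems~3 and~4 of~\cite{source} bound its error by a bound on the duality gap plus $3\zeta_0+\gamma\zeta$. Since this rule uses no mixtures, a classical net theorem can take the place of Lemma~\ref{lem:scale}.

Let $d_I\ge1$ bound the VC dimension of the sets $\{\bz:\ell(f,\bz)>0\}$. It is finite under~\cite[Assumption~1]{source}. By~\cite{behw}, with probability at least $1-\delta$, every such set that misses $S$ has probability at most
\[
\epsilon_I=C\,\frac{d_I\log(e+N/d_I)+\log(2/\delta)}{N}.
\]

\begin{proposition}\label{prop:primal}
Let Assumption~\ref{ass:uc} hold and let~\eqref{P} be feasible. With probability at least $1-2\delta$, we have $\Pr_\cD[\ell(\bar f,\bz)>0]\le\epsilon_I$ and
\[
-(P^\star-D^\star)-\inf_{\gamma>0}\big\{\Delta(\gamma)+\gamma B\epsilon_I\big\}\le F(\bar f)-P^\star\le2\zeta_0 .
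\]
\end{proposition}
\begin{proof}
The feasibility claim is the net theorem. By~\eqref{eq:mix}, it implies $D^\star_\gamma\le F(\bar f)+\gamma B\epsilon_I$ for all $\gamma$, which is the lower bound. The upper bound is argued as in~\cite{source}. Almost surely, all members of a fixed minimizing sequence for~\eqref{P} are feasible on $S$. Hence $F(\bar f)\le\hat F(\bar f)+\zeta_0\le P^\star+2\zeta_0$.
\end{proof}

Under Assumption~\ref{ass:bd}, the constraint term in the primal guarantee is thus of order $\gamma\log N/N$ instead of $\gamma/\sqrt N$.

\section{Conclusions}
The cost of sampling pointwise constraints is governed by the violation dimension of the class and the concentration of the multiplier. For finite pseudo-dimension and bounded multipliers, we determined its worst-case value up to a universal constant. Under strict feasibility, a uniformly vanishing clipping gap is the exact condition for the empirical dual to learn a family of problems.

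These improvements concern the constraint term and the unclipped rule~\eqref{Dhat}. The objective term $\zeta_0$ is present even without constraints, and it may dominate when $N_0$ is comparable to $N$ and $\gamma$ is small. For general classes, logarithmic factors remain between Theorems~\ref{thm:main} and~\ref{thm:lower}.

\appendices

\section{Proof of Lemma~\ref{lem:red}}\label{apx:red}
\noindent\textbf{Upper bound.}
By Lemma~\ref{lem:mix}, there are deterministic mixtures $\mu_j$ with $F(\mu_j)+2^j\E_\cD[(h_{\mu_j})_+]\le D^\star+1/j$. Since $F\ge0$, the series $\sum_j\E_\cD[(h_{\mu_j})_+]$ converges. Hence $(h_{\mu_j})_+\to0$ almost everywhere, and so almost surely at all sample points. For every $\hat\lambda\in\reals^N_+$, it follows that
\[
\hat g(\hat\lambda)\le\limsup_j\Big\{\hat F(\mu_j)+\frac1N\sum_i\hat\lambda_i\big(h_{\mu_j}(\bz_i)\big)_+\Big\}\le D^\star+\zeta_0 .
\]

\noindent\textbf{Lower bound.}
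We now know that $\hat D^\star$ is finite. Fix $\eta>0$. The empirical version of~\eqref{eq:mix}, with $\gamma=N(\hat D^\star+\eta)/\eta$, gives a mixture with $\hat F(\mu)\le\hat D^\star+\eta$ and $\max_ih_\mu(\bz_i)\le\eta$. For this mixture,
\[
g(\lambda)\le F(\mu)+\E_\cD[\lambda(h_\mu)_+]\le\hat D^\star+\eta+\zeta_0+\int_0^B\E_\cD\big[\lambda\,\I\{h_\mu\ge t\}\big]dt .
\]
Bound the integrand by the supremum in the definition of $v(t)$, and let $\eta\downarrow0$ using dominated convergence. \hfill$\square$

\section{Proof of Lemma~\ref{lem:scale}}\label{apx:scale}
\noindent\textbf{Disambiguation.}
This step is due to~\cite{ahhm}; we include it to track the logarithms. A nonempty class $\mathcal C\subseteq\{0,1,*\}^m$ shatters a set of coordinates if it realizes every binary pattern on that set. Suppose that it shatters no set with more than $k$ elements, where $1\le k\le m$. We claim that there is a family of at most
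\begin{equation}\label{eq:dis}
\exp\big(2k\log^2(em/k)\big)
\end{equation}
binary vectors such that each $x\in\mathcal C$ agrees with one of them wherever $x_i\ne*$.

Let $s(\mathcal C)$ count the shattered sets, including the empty set, and let $s(\emptyset)=0$. Then $s(\mathcal C)\le(em/k)^k$. Let $\mathcal C_0$ and $\mathcal C_1$ be the subclasses with labels $0$ and $1$ at a coordinate $i$. Neither shatters a set containing $i$, and if both shatter $A$ then $\mathcal C$ shatters $A\cup\{i\}$. Thus $s(\mathcal C_0)+s(\mathcal C_1)\le s(\mathcal C)$.

Given $x\in\mathcal C$, read its coordinates in order, starting with current class $\mathcal C$. At coordinate $i$, guess the label whose subclass of the current class has the larger count, guessing $0$ in a tie. If $x_i$ is the guess or $*$, output the guess and keep the class. Otherwise make a correction: output $x_i$ and pass to the subclass with that label. Each correction at least halves the count, and the class always contains $x$. There are thus at most $u=k\log_2(em/k)$ corrections, and their positions determine the output. Since $u\ge k$, the number of outputs is at most $\sum_{j\le u}\binom mj\le(em/k)^u$, which proves~\eqref{eq:dis}.

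\noindent\textbf{Unweighted bound.}
Let $\bu_1,\dots,\bu_n$ be i.i.d.\ from a distribution $Q$, with $n\ge k$. We show that, for a large universal $C_1$ and $\epsilon=C_1\psi(k/n)$,
\begin{equation}\label{eq:net}
\Pr\Big[\lim_{\eta\downarrow0}\sup\big\{Q(h_\mu\ge t):\max_ih_\mu(\bu_i)\le\eta\big\}>\epsilon\Big]\le\tfrac12e^{-k}.
\end{equation}
We may assume that $\psi(k/n)<1$. Then $\epsilon n=C_1k\log^2(e^2+n/k)\ge8$.

Let $E_\eta$ be the event that some mixture has $\max_ih_\mu(\bu_i)\le\eta$ and $Q(h_\mu\ge t)>\epsilon$. Draw an independent second sample of size $n$. Let $E'_\eta$ be the event that some $h_\mu$ is at most $\eta$ on the first sample and at least $t$ at $\epsilon n/2$ or more entries of the second. Chebyshev's inequality gives $\Pr[E_\eta]\le2\Pr[E'_\eta]$. Both families of events decrease as $\eta\downarrow0$, so the probability in~\eqref{eq:net} is at most $2\Pr[\bigcap_\eta E'_\eta]$. Let $T$ be the set of all sampled points. On $\bigcap_\eta E'_\eta$, compactness gives a vector in $\cK_T$ that is at most $0$ on the first sample and at least $t$ at $\epsilon n/2$ or more entries of the second.

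Each vector in $\cK_T$ labels the $2n$ entries: $0$ where it is at most $0$, $1$ where it is at least $t$, and $*$ elsewhere. Suppose that these labelings shatter a set $T'$ of entries, which are then distinct points. For any $y\in\reals^{T'}$, the pattern $\I\{y_i>0\}$ gives $x\in\cK_{T'}$ with $\langle y,x\rangle\ge t\sum_i(y_i)_+$. By separation, $[0,t]^{T'}\subseteq\cK_{T'}$. Hence $|T'|\le d(t)\le k$, and~\eqref{eq:dis} applies with $m=2n$.

Now condition on both samples and swap their $i$th entries with probability $1/2$, independently for each $i$. This preserves the joint law. A fixed binary vector with at least $\epsilon n/2$ ones vanishes on the resulting first sample with probability at most $2^{-\epsilon n/2}$. The probability in~\eqref{eq:net} is therefore at most $2\exp(2k\log^2(2en/k))\,2^{-\epsilon n/2}$. This is at most $e^{-k}/2$ when $C_1$ is large.

\noindent\textbf{Rejection sampling.}
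Assume that $M=\|\lambda\|_1>0$ and fix $\gamma>0$. Let $w=\min\{\lambda/\gamma,1\}$, $m=\E_\cD[w]$ and $dQ=(w/m)\,d\cD$. Then $\gamma m\le M$ and, for every measurable set $A$,
\begin{equation}\label{eq:split}
\E_\cD[\lambda\,\I_A]\le\E_\cD[(\lambda-\gamma)_+]+\gamma m\,Q(A).
\end{equation}
If $Nm\le16k$, the last term is at most $\min\{M,16\gamma k/N\}\le16M\psi(\gamma k/(MN))$.

Otherwise, accept each $\bz_i$ independently with probability $w(\bz_i)$. By the Chernoff bound, at least $n=\lceil Nm/2\rceil\ge k$ points are accepted, except with probability at most $e^{-Nm/8}\le e^{-k}/2$. Given the accepted indices, the accepted points are i.i.d.\ from $Q$. Apply~\eqref{eq:net} to the first $n$ of them. Discarding the other constraints can only increase the supremum. Since
\[
\gamma m\,\psi(k/n)\le2\gamma m\,\psi\Big(\frac{k}{mN}\Big)\le2M\psi\Big(\frac{\gamma k}{MN}\Big),
\]
in both cases~\eqref{eq:split} gives
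\[
\Pr\Big[v(t)>C\Big(\E_\cD[(\lambda-\gamma)_+]+M\psi\Big(\frac{\gamma k}{MN}\Big)\Big)\Big]\le e^{-k}.
\]
The threshold is deterministic. Letting it decrease to its infimum over $\gamma$ completes the proof. \hfill$\square$

\section{Proof of Corollary~\ref{cor:rad}}\label{apx:rad}
We first show that
\begin{equation}\label{eq:dr}
\min\{1,d(t)/N\}\le16\cR_N^2/t^2 .
\end{equation}
Let $k=\min\{d(t),N\}$, which we may assume positive. Sample uniformly from a set $T$ of size $k$ with $[0,t]^T\subseteq\cK_T$. For $\bu\in T$, the symmetric variable $X_{\bu}=\sum_i\sigma_i\I\{\bz_i=\bu\}$ has second moment $s=N/k\ge1$ and fourth moment at most $s+3s^2\le4s^2$. H\"older's inequality gives $\E|X_{\bu}|\ge\sqrt s/2$. Therefore
\[
\cR_N\ge\frac tN\sum_{\bu\in T}\E[(X_{\bu})_+]\ge\frac t4\sqrt{k/N},
\]
which is~\eqref{eq:dr}.

If $\cR_N\to0$, then~\eqref{eq:dr} forces $d(t)<\infty$. By dominated convergence, $r(n,\delta)\to0$, and the integral in~\eqref{eq:main} tends to zero for each fixed $\lambda$. Choosing $\lambda$ with $g(\lambda)$ arbitrarily close to $D^\star$ proves the first part.

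The first inequality in~\eqref{eq:bd} is Theorem~\ref{thm:main} with $\lambda=\lambda^\star$. For $n=MN/\gamma\le N$, \eqref{eq:dr} gives $\min\{1,d(t)/n\}\le(t_0/t)^2$ with $t_0=4\cR_N\sqrt{\gamma/M}$. By~\eqref{eq:psi},
\[
r(n,\delta)\le Ct_0+CB\sqrt{k_\delta/n}\le C\sqrt{\gamma/M}\;\zeta(N,\delta),
\]
which proves the second inequality. \hfill$\square$

\section{Proof of Theorem~\ref{thm:lower}}\label{apx:lower}
Take $T=\{\bu_0,\dots,\bu_k\}$ with $[0,t]^T\subseteq\cK_T$. For $0<W\le M$, use the objective
\[
\ell_0(f,\bz)=F(f)=W\Big(B-\frac1k\sum_{i=1}^k\ell(f,\bu_i)\Big).
\]
Two facts hold for any constraint distribution $\cD$ on $T$, including an empirical one.
\begin{itemize}
\item[(A)] If $\cD$ vanishes on a fraction $\phi$ of $\bu_1,\dots,\bu_k$, the dual value is at most $W(B-\phi t)$. To see this, use in~\eqref{eq:mix} mixtures whose constraint vectors tend to $t$ on those points and to $0$ on the rest of $T$.
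\item[(B)] If $\cD(\bu_i)\ge W/(\gamma k)$ for all $i\ge1$, then $D^\star=WB$ and Assumption~\ref{ass:bd} holds. Indeed, let $\lambda(\bu_0)=0$ and $\lambda(\bu_i)=W/(k\cD(\bu_i))\le\gamma$. Then $\|\lambda\|_1=W$ and $g(\lambda)=WB$, which is optimal by~(A).
\end{itemize}

\noindent\textbf{The empirical dual.}
Let $W=\min\{M,\gamma k/(4N)\}$. Give mass $W/(\gamma k)$ to each of $\bu_1,\dots,\bu_k$ and the remaining mass to $\bu_0$. The expected number of samples different from $\bu_0$ is at most $k/4$. With probability at least $1/2$, the sample therefore misses at least half of $\bu_1,\dots,\bu_k$. Facts (A) and (B) then give $D^\star-\hat D^\star\ge tW/2$.

\noindent\textbf{Moment matching.}
For each integer $J\ge1$, we construct random variables $U,U'\in[0,9J^2]$ such that
\begin{equation}\label{eq:mom}
U\ge1,\qquad\E[U]\le7,\qquad\Pr[U'=0]\ge\tfrac13,\qquad\E[U^j]=\E[(U')^j]\quad(j\le J).
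\end{equation}
Let $b_j=(J-|j|)_+$ for $j\in\mathbb Z$. Then $\sum b_j=J^2$, and $\Sigma=\sum b_j^2=(2J^3+J)/3$ lies in $[2J^3/3,J^3]$. Set
\[
R=3J,\qquad K(\vartheta)=\frac1\Sigma\Big|\sum_jb_je^{\mathrm ij\vartheta}\Big|^2,\qquad X(\vartheta)=R^2\sin^2(\vartheta/2).
\]
Consider the grids $\{(2l+1)\pi/R\}$ and $\{2l\pi/R\}$, $0\le l<R$. Averaging over either grid gives the exact mean of any trigonometric polynomial of degree less than $R$. The polynomial $K$ has degree $2J-2$ and mean $1$, so $K/R$ is a probability distribution on each grid. Let $U$ and $U'$ be the values of $X$ under the first and second of these distributions.

The moments match because $KX^j$ has degree at most $3J-2$ for $j\le J$. Next, $U\ge R^2\sin^2(\pi/(2R))\ge1$ and $\Pr[U'=0]=J^4/(R\Sigma)\ge1/3$. Finally, Parseval's identity gives
\[
\E[U]=\frac{R^2}{4\Sigma}\sum_j(b_j-b_{j-1})^2=\frac{18J^3}{4\Sigma}\le\frac{27}4 .
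\]

\noindent\textbf{General estimators.}
Let
\[
J=\lceil\log_2(100k)\rceil,\qquad\beta=\min\Big\{\frac Nk,\frac1{100J}\Big\},\qquad W=\min\Big\{M,\frac{\gamma k\beta}{1000N}\Big\}.
\]
Since $M\le\gamma$, we have $W\ge c\min\{M,\gamma k/(N\log(ek))\}$. It suffices to derive a contradiction from $\epsilon<tW/12$.

Set $\nu_0=300N$. Draw $\nu_1,\dots,\nu_k$ as independent copies of $\beta U$ in a first experiment, and of $\beta U'$ in a second. Let $\cD(\bu_i)$ be proportional to $\nu_i$. Observe an independent Poisson$(\nu_i)$ number of copies of each $\bu_i$, arranged in random order. By Chebyshev's inequality, there are at least $N$ observations with probability at least $0.99$. Given this event and $\nu$, the first $N$ observations are i.i.d.\ from $\cD$. Let $E$ be the event that there are at least $N$ observations and that the estimator, run on the first $N$, returns $\tilde D\ge WB-\epsilon$.

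In the first experiment, Markov's inequality gives $\sum_{i\ge0}\nu_i\le1000N$ with probability at least $0.99$. In that case (B) applies, so $\Pr[E]\ge0.88$. In the second experiment, the fraction $\phi$ of zeros among $\nu_1,\dots,\nu_k$ has mean at least $1/3$. Hence $\phi\ge1/6$ with probability at least $1/5$. In that case (A) gives $D^\star+\epsilon<WB-\epsilon$, so $\Pr[E]\le1-0.9/5=0.82$.

However, the two experiments are close. In each, the counts of the different points are independent. In the first, the count of $\bu_i$, $i\ge1$, equals $j$ with probability $\sum_{l\ge0}(-1)^l\E[(\beta U)^{j+l}]/(j!\,l!)$, and similarly in the second. By~\eqref{eq:mom} and $9\beta J^2\le0.09J$, the two laws of this count are at $\ell_1$ distance at most
\[
\sum_{s>J}\frac{(0.18J)^s}{s!}\le\sum_{s>J}(0.18e)^s\le2^{-J}.
\]
The two probabilities of $E$ thus differ by at most $k2^{-J}\le0.01$, a contradiction. \hfill$\square$

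\section{Proof of Lemma~\ref{lem:dup}}\label{apx:dup}
We use two published results. Haussler's bound~\cite{haussler} states that a $[0,1]$-valued class of pseudo-dimension at most $V$ has $L_1(Q)$ packing number at most $e(V+1)(2e/\epsilon)^V$ at scale $\epsilon\le1$, for every distribution $Q$. \v{S}id\'ak's inequality~\cite{sidak} states that the standard Gaussian measure of an intersection of symmetric slabs is at least the product of their measures.

Rescale so that $B=1$. Let $|T|=k\ge1$ and $[0,t]^T\subseteq\cK_T$, and let $\mathcal L\subseteq[-1,1]^k$ be the set of loss vectors on $T$. By Haussler's bound, for each $j\ge1$ there is a Euclidean $2^{-j}\sqrt k$-net $\mathcal N_j\subseteq\mathcal L$ with at most $m_j=(12\cdot2^j)^{2V}$ elements. Put $\mathcal N_0=\{0\}$. A \emph{link} of level $j$ is the difference between a point of $\mathcal N_j$ and a chosen nearest point of $\mathcal N_{j-1}$. There are at most $m_j$ such links, each of length at most $2^{1-j}\sqrt k$.

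Let $x_j=m_j/k$. Set $\tau_j=x_j$ if $x_j\le1$, and $\tau_j=2\sqrt{\log(ex_j)}$ otherwise. Define
\[
G=\big\{y\in\reals^k:\ |\langle y,w\rangle|\le\tau_j\|w\|_2\text{ for all }j\text{ and all links }w\text{ of level }j\big\}.
\]
A standard normal variable lies in $[-\tau_j,\tau_j]$ with probability at least $x_j/3$ if $x_j\le1$. Otherwise the probability is at least $1-(ex_j)^{-2}\ge\exp(-x_j^{-2})$. Since $x_{j+1}\ge4x_j$, \v{S}id\'ak's inequality shows that $G$ has Gaussian measure at least
\begin{equation}\label{eq:gauss}
\exp\Big(-k\sum_{x_j\le1}x_j\log(3/x_j)-k\sum_{x_j>1}x_j^{-1}\Big)\ge e^{-Ck}.
\end{equation}

Let $y\in G$ and $x\in\mathcal L$. Summing along chains of links, and using $2^{-j}=12(kx_j)^{-1/(2V)}$, we obtain
\[
|\langle y,x\rangle|\le\sum_j\tau_j2^{1-j}\sqrt k=24\,k^{1-a}\sum_j\tau_jx_j^{-1/(2V)}\le C\sqrt V\,k^{1-a}=:R .
\]
For the last inequality, the terms with $x_j\le1$ sum to at most $\sum_{x_j\le1}\sqrt{x_j}\le2$. The other terms equal $2\sqrt{1+2V\log s_j}/s_j$, where $s_j=x_j^{1/(2V)}>1$ doubles with $j$. They sum to at most $C\sqrt V$.

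The bound extends to all $x\in\cK_T$. Comparing two opposite vertices of the cube gives $t\|y\|_1\le2R$. Thus $G$ lies in an $\ell_1$ ball of volume $(4R/t)^k/k!\le(4eR/(tk))^k$. Gaussian measure is at most volume, so~\eqref{eq:gauss} implies $t\le CR/k\le C\sqrt V\,k^{-a}$. \hfill$\square$

\section{Proof of Lemma~\ref{lem:dlow}}\label{apx:dlow}
\noindent\textbf{The class.}
Rescale so that $B=1$. Let $\cZ$ be the disjoint union of the spaces $\mathbb F_q^V$, where $q$ ranges over the powers of two. The constraint losses are $0$ and $\pm\I_H$, where $H$ is an affine hyperplane in one of these spaces.

Suppose that a set of at least two points is shattered with some thresholds. Some loss lies on the opposite side of the threshold from $0$ at every point, so all the points lie in one hyperplane. For each point, some loss does so exactly at the other points. That loss has the same sign as the first, so its hyperplane contains the other points and omits the given one. The points are therefore affinely independent within a hyperplane, and there are at most $V$ of them.

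\noindent\textbf{A Euclidean ball.}
Let $T\subseteq\mathbb F_q^V$ and $p=1/q$. The hyperplanes form $R=(q^V-1)/(q-1)\ge q^{V-1}$ parallel classes of size $q$. A uniformly random hyperplane $H$ contains a given point with probability $p$, and two given points with probability $p_2=p(q^{V-1}-1)/(q^V-1)\le p^2$. For $y\in\reals^T$,
\[
\E\langle y,\I_H\rangle^2=(p-p_2)\|y\|_2^2+p_2\Big(\sum_iy_i\Big)^2\ge\frac{\|y\|_2^2}{2q}.
\]
By separation, the symmetric set $\cK_T$ contains the Euclidean ball of radius $(2q)^{-1/2}$. The norm with unit ball $\cK_T$ thus satisfies
\begin{equation}\label{eq:ball}
\|x\|_{\cK_T}\le\sqrt{2q}\,\|x\|_2 .
\end{equation}

\noindent\textbf{Tilted averages of hyperplanes.}
Given $j\ge V$, let $k=4j$ and choose $q$ with $e^4k^{1/V}\le q\le2e^4k^{1/V}$. Let $\tau=\min\{1,\sqrt{Vq/k}\}$. Since $k\ge V$, we have $Vq/k\le2e^4V^{1/V}\le C$. Hence $\tau\ge c\sqrt{Vq/k}$.

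Draw $\bu_1,\dots,\bu_k$ independently and uniformly from $\mathbb F_q^V$. Fix $A\subseteq\{1,\dots,k\}$, put $m=1-p+pe^\tau$, and define
\[
Y_H=\prod_{l\in A}\frac{\exp(\tau\,\I_H(\bu_l))}{m},\qquad h=\frac1{qR}\sum_HY_H\,\I_H .
\]
Then $\E[Y_H]=1$ for each fixed $H$. The value $h(\bu_i)$ is $p$ times the average of $Y_H$ over the $R$ hyperplanes through $\bu_i$. These $R$ variables, indexed by parallel class, are pairwise independent. Indeed, the differences $\bu_l-\bu_i$, $l\ne i$, are independent and uniform, and two nonproportional linear forms of a uniform vector are independent. Each of the $R$ variables has mean $e^\tau/m$ if $i\in A$, and mean $1$ otherwise. Its second moment is at most
\[
e^2\big(1+p(e^\tau-1)^2\big)^k\le\exp(2+3pk\tau^2)\le e^{4V}.
\]
Consequently $h(\bu_i)=p+s\,\I_A(i)+\varepsilon_i$, where
\[
s=\frac{p(1-p)(e^\tau-1)}{m}\ge\frac{p\tau}4,\qquad
2q\,\E\|\varepsilon\|_2^2\le\frac{2qkp^2e^{4V}}{R}\le\frac{2ke^{4V}}{q^V}\le2 .
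\]

\noindent\textbf{Extracting a cube.}
Let $T$ consist of the points $\bu_i$ that occur exactly once, identified with their indices. Then $\E[k-|T|]\le k^2/q^V\le e^{-8}k$. The constant $p$ is the average of all the functions $\I_H$, so its norm is at most $1$. Also, $\E\|h\|_{\cK_T}\le\E[\sum_HY_H]/(qR)=1$. By~\eqref{eq:ball},
\[
\E\|s\,\I_{A\cap T}\|_{\cK_T}\le1+1+\sqrt2<4 .
\]
Average this over all $A$. By Markov's inequality, there is a realization with $|T|\ge k/2=2j$ for which the average of $\|s\,\I_A\|_{\cK_T}$ over $A\subseteq T$ is at most $8$. At least half of the subsets $A\subseteq T$ then satisfy $(s/16)\I_A\in\cK_T$.

Since $2^{|T|-1}>\sum_{i<j}\binom{|T|}i$, the Sauer--Shelah lemma shows that these subsets shatter a set $T'$ of size $j$. By convexity, $[0,s/16]^{T'}\subseteq\cK_{T'}$. Finally, $s\ge c\sqrt{V/(qk)}\ge c\sqrt V\,j^{-a}$. \hfill$\square$

\section{Proof of Theorem~\ref{thm:iff}}\label{apx:iff}
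We have $g(0)\ge0$, and Assumption~\ref{ass:slater} gives $g(\lambda)\le B_0-\xi\|\lambda\|_1$. Hence every dual value, clipped or not and statistical or empirical, lies in $[0,B_0]$. Moreover, multipliers of mass greater than $\kappa$ have negative value and can be ignored.

\noindent\textbf{Upper bound.}
Apply Theorem~\ref{thm:main} to a multiplier attaining $D^\star_\gamma$, with $\gamma=\kappa N/n$ and $M=\kappa$.

\noindent\textbf{Lower bound for the empirical dual.}
An empirical multiplier with $\frac1N\sum_i\lambda_i\le\kappa$ has all its entries at most $\kappa N$. Thus $\hat D^\star$ equals the empirical dual value clipped at $\kappa N$. By Lemma~\ref{lem:mix}, every fixed mixture satisfies
\[
\hat D^\star\le\hat F(\mu)+\kappa\sum_{i=1}^N\big(h_\mu(\bz_i)\big)_+ .
\]
Taking expectations and then the infimum over $\mu$ gives $\E[\hat D^\star]\le D^\star_{\kappa N}$.

\noindent\textbf{Lower bound for all estimators.}
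Write $\Delta=\Delta(2\kappa N)$, which we may assume positive. By Lemma~\ref{lem:mix}, some mixture has
\[
F(\mu)+\kappa b\le D^\star-\tfrac34\Delta,\qquad b=2N\,\E_\cD[(h_\mu)_+].
\]
By Markov's inequality, the set $\{h_\mu\le b\}$ has probability at least $1-1/(2N)$. Let $\cD'$ be $\cD$ conditioned on this set. Under $\cD'$, every multiplier of mass at most $\kappa$ has value at most $F(\mu)+\kappa b$. The dual values under $\cD$ and $\cD'$ therefore differ by at least $3\Delta/4$, and no number is within $\Delta/3$ of both. The two laws of the data are at total variation distance at most $1/2$. Hence the two error probabilities sum to at least $1/2$.

\noindent\textbf{The criterion.}
If~\eqref{eq:iff} holds, take $n=\sqrt N$ in the first part and use $r(n,\delta)\to0$ from Corollary~\ref{cor:rad}. Conversely, $|D^\star-\hat D^\star|\le B_0$, so uniform convergence in probability implies uniform convergence in mean. The second part then gives $\sup_{\mathfrak P}\Delta(\kappa N)\to0$. Since $\Delta$ is nonincreasing, \eqref{eq:iff} follows. \hfill$\square$

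\end{document}
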